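# Federated Algorithm With A Fractional Memory Approach, And A Nearly Matching Lower Bound: Fed-Frac

Claude

*Autonomous unpublished manuscript*

## 1 Federated Learning Against Peers

### 1.1 Introduction

In their work on Fed-Exp, Kesanapalli and Bharath [1] ask each node to do nearly as well, on its own data, as the models deployed by every other node. They hope for regret $\mathcal O(\sqrt T)$ and also seek to reduce communication. This paper determines how far both aims can be met when communication is counted in rounds.

Suppose $N\ge2$ nodes face convex 1-Lipschitz losses on a Euclidean unit ball. The $T$ rounds are split in advance into $M$ blocks, and the nodes communicate only between blocks. Each node must compete with its peers and with the best fixed model for its own data. We prove that the optimal regret, up to factors polylogarithmic in $NT$, is

$$\frac TM+\sqrt T\Big(\frac TM\Big)^{\frac12-\frac1N}.$$

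The number of nodes therefore appears in the exponent. Up to logarithms, two nodes reach regret $\sqrt T$ with $\sqrt T$ blocks, whereas three nodes need order $T$ blocks. More generally, a fixed directed graph containing a cycle may specify who competes with whom. Then $N$ is replaced by the length of its longest cycle.

Two features make the problem difficult.

### 1.2 Challenges

**1.2.1 Peers that learn:** The experts are themselves learners. When one node improves its model, it may raise the regret of another.

**1.2.2 Infrequent communication:** Within a block, a node cannot see how its peers are changing. Freezing all models removes this uncertainty, but wastes the fresh local data.

Earlier work is reviewed next.

## 2 Previous work on Federated Online Learning

For fixed $2\le K\le N$, where $K$ is the number of active nodes, the regret bound in [1] is at least linear in $T$. Patel et al. [2] study intermittent communication with a fixed comparator, and show that communication does not help when gradients are available. When each node is instead charged the network's total loss, $M$ communications force regret of order at least $T/\sqrt M$; see Wan et al. [3].

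In our problem, exponential weights on blocks, combined with a fixed point in the manner of Blum and Mansour [4], also gives $\tilde{\mathcal O}(T/\sqrt M)$. For fixed $N$, we improve this by the factor $\min\{\sqrt M,(T/M)^{1/N}\}$ and show that the improvement is optimal, both up to logarithms. We know of no earlier version of either bound.

Several ingredients are borrowed. Potential-based forecasting is described in [5]. The angle $\pi/n$ attached to an $n$-cycle appears in the polygonal isoperimetric inequality [6], in Asplund's work on cyclic monotonicity [7], and in the eigenvalue bounds of Dmitriev–Dynkin and Kellogg–Stephens [8]. Adding the phase of a filter to that of a rescaled Laplacian is a technique from network control [9]. One of our rescalings is a variant of Osborne's matrix balancing [10]. Fractional filters are standard in time series [11], and Fishelson and Mohri [12] recently used harmonic memory for calibration.

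The learning model comes next.

## 3 Online Learning

### 3.1 Background

Let $\mathbb B$ be the unit ball of $\mathbb R^d$, for any $d\ge1$. In round $t$, node $i$ deploys a model $\theta_{i,t}\in\mathbb B$. It then observes a differentiable convex loss $\mathcal L_{i,t}$ whose gradients have norm at most 1.

### 3.2 Regret

A directed graph $\mathcal G$ without loops has an arc $i\to j$ when node $i$ competes with node $j$. The regret of node $i$ is

$$\mathcal R_{i,T}=\sum_{t=1}^T\mathcal L_{i,t}(\theta_{i,t})-\min\Big\{\min_{j:\,i\to j}\sum_{t=1}^T\mathcal L_{i,t}(\theta_{j,t}),\ \min_{\theta\in\mathbb B}\sum_{t=1}^T\mathcal L_{i,t}(\theta)\Big\}.$$

On the complete graph, the first benchmark is the comparison with peers used in [1]. We depart from [1] in two ways, each of which excludes a trivial solution. First, we add the fixed benchmark, since otherwise all nodes could deploy the zero model. Second, models are chosen before the current loss is seen, since otherwise each node could minimise that loss.

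We can now describe the algorithm.

## 4 Fed-Frac

### 4.1 Motivation

Let $B=\lceil T/M\rceil$. With frozen models, a block of $B$ similar gradients contributes order $B^2$ to the second-order term of a potential function. A node could recover this cost by following its own gradients, but the movement may create regret for its peers. We seek a local update whose total effect around every cycle of $\mathcal G$ is favourable.

### 4.2 Problem Setting

- The graph $\mathcal G$ has $N$ nodes and at least one directed cycle. Its longest simple directed cycle has length $c\ge2$.
- A protocol fixes in advance a partition of the rounds into at most $M$ intervals, called blocks, where $1\le M\le T$.
- A node's model may depend on its own past losses, all losses from earlier blocks, and a shared random seed. Thus every node takes part in every synchronisation, and message size is unrestricted.
- The minimax regret is $\mathcal V=\inf_{\text{protocols}}\sup_{\text{loss sequences}}\max_i\mathbb E[\mathcal R_{i,T}]$.
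- We write $\lambda=\log(16NT)$ and $g_{i,t}=-\nabla\mathcal L_{i,t}(\theta_{i,t})$. The letter $C$ denotes absolute constants, and $\mathrm i=\sqrt{-1}$.

### 4.3 Algorithm

Put $\epsilon=1/(N\lambda)$ and $\alpha=2/c-2\epsilon\in(0,1)$. Let $\Lambda=N^4/\epsilon^2$ if $\mathcal G$ is complete, and $\Lambda=(N^2/\epsilon)^N$ otherwise. Set

$$D=N\Lambda,\qquad \kappa=600ND^2/\epsilon,\qquad R=4\kappa DN\max\{B,\sqrt{MB^{2-\alpha}}\}.$$

With $\rho=1-1/B$, define nonnegative coefficients $\ell_l$ by

$$\ell(\omega)=\sum_{l\ge0}\ell_le^{\mathrm il\omega}=B^{1-\alpha}(1-\rho e^{\mathrm i\omega})^{-\alpha}.$$

They satisfy $\ell_0=B^{1-\alpha}$ and $\sum_l\ell_l=B$.

The *rivals* of node $i$ are the nodes $j$ with $i\to j$, together with two extra states $i^+$ and $i^-$. Fed-Frac uses at most $M$ blocks, each of length at most $B$.

**for** each block **do**

- **Score the rivals.** With sums over earlier blocks, let $S_i=\sum_tg_{i,t}$ and
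$$E_{ij}=\sum_t\langle g_{i,t},\theta_{j,t}-\theta_{i,t}\rangle,\qquad E_{ii^\pm}=\pm|S_i|-\sum_t\langle g_{i,t},\theta_{i,t}\rangle.$$
- **Weigh them.** For each rival $k$, put $w_{ik}=1/(R+\max\{-E_{ik},0\})$. Let $w_i=\sum_kw_{ik}$ and $p_{ik}=w_{ik}/w_i$. Regard $p$ as a Markov chain in which the extra states are absorbing.
- **Compute base models.** Choose a unit vector $e_i$ with $S_i=|S_i|e_i$. Set $\mu_{i^\pm}=\pm e_i$ and solve $\mu_i=\sum_kp_{ik}\mu_k$. Put $\phi_i=1-|\mu_i|^2$.
- **Compute step sizes.** Let $h_{ij}$ be the probability that the chain started at $i$ visits $j$. Let $n_j$ be the expected number of visits to $j$ when started there. Time zero counts in both. With $a,b\in[1,\Lambda]^N$ from Lemma 3, set
$$u_i=\sum_{j=1}^Nh_{ij}\phi_jb_j,\qquad v_j=n_j\sum_{i=1}^Na_ih_{ij}.$$
- **Learn locally.** Let $z_{i,t}=w_ig_{i,t}/v_i$ within the block and $z_{i,t}=0$ outside it. In round $t$, deploy
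$$\theta_{i,t}=\mu_i+\kappa u_i\sum_{l\ge1}\ell_lz_{i,t-l}.$$

### 4.4 Explanation

The base models cancel the first-order change in the weighted scores. What remains is the interaction between the local updates.

At each frequency, this interaction is a complex quadratic form multiplied by $\ell(\omega)$. The step sizes confine the argument of the form to about $\pi/2-\pi/c$. The argument of the filter is at most $\alpha\pi/2$. Their product therefore has nonnegative real part when $\alpha$ is slightly below $2/c$. The only unpaid term is the coefficient $\ell_0$, which the algorithm omits because the current gradient is unknown.

The lower bound uses the complementary filter, of order about $1-2/c$, to generate losses. Its phases are arranged so that any gain a node makes from prediction gives its predecessor on the cycle a proportional regret.

The guarantees follow.

### 4.5 Theoretical Guarantees

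All statements concern the setting of Sections 3 and 4.2.

**Theorem 1.** *Regret Bound of Fed-Frac. For every loss sequence and every node,*

$$\mathcal R_{i,T}\le CN^8\Lambda^3\lambda^2\Big[\frac TM+\sqrt T\Big(\frac TM\Big)^{\frac12-\frac1c}\Big].$$

**Theorem 2.** *Lower Bound for Every Protocol. If $\mathcal G$ contains a simple directed cycle of length $n\ge2$, then*

$$\mathcal V\ge\frac1C\max\Big\{\frac{T}{M\lambda^{5/2}},\ \frac{\sqrt T}{n\lambda^{3/2}}\Big(\frac TM\Big)^{\frac12-\frac1n}\Big\}.$$

*This holds even for linear losses in one dimension, chosen before play begins.*

**Corollary 3.** *For every fixed graph containing a directed cycle,*

$$\mathcal V=\tilde\Theta\Big(\frac TM+\sqrt T\Big(\frac TM\Big)^{\frac12-\frac1c}\Big).$$

*For complete graphs, $c=N$ and the hidden factors are at most $C\lambda^C$, uniformly in $N,T,M,d$.*

The proofs are in the Appendix.

### 4.6 Examples

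The table gives the optimal orders for complete graphs, ignoring logarithms. The experiments in [1] use five nodes.

| Nodes | Regret with $M=\sqrt T$ | Blocks needed for regret $T^{2/3}$ | Blocks needed for regret $\sqrt T$ |
|---|---|---|---|
| 2 | $T^{1/2}$ | $T^{1/3}$ | $T^{1/2}$ |
| 3 | $T^{7/12}$ | $T^{1/3}$ | $T$ |
| 5 | $T^{13/20}$ | $T^{4/9}$ | $T$ |
| at least $\log T$ | $T^{3/4}$ | $T^{2/3}$ | $T$ |

Any fixed tree with comparisons in both directions has $c=2$, and so has the rates in the first row.

## 5 Conclusion

For convex Lipschitz losses on a ball, the longest cycle of comparisons determines how often learners must synchronise to compete with one another and with fixed models. The bounds match up to logarithmic factors for each fixed graph with a cycle, and uniformly for complete graphs. These factors are large, and we make no claim about practical performance. Data-dependent synchronisation times and limits on message size are not covered.

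## 6 Appendix

### 6.1 Three lemmas

A *circulation* is a nonnegative flow on arcs with equal inflow and outflow at every node. The first lemma is the classical polygon inequality [6].

**Lemma 1.** *For every circulation $F$ on $\mathcal G$ and every $z\in\mathbb C^N$,*

$$\Big|\sum F_{ij}\operatorname{Im}(\bar z_iz_j)\Big|\le\frac12\cot\frac\pi c\,\sum F_{ij}|z_i-z_j|^2.$$

*Proof.* A circulation is a nonnegative combination of simple cycles. On a cycle of length $n\le c$, the discrete Fourier transform diagonalises both $\sum\operatorname{Im}(\bar z_iz_{i+1})$ and $\frac12\sum|z_i-z_{i+1}|^2$. Their eigenvalues are $\sin(2\pi l/n)$ and $1-\cos(2\pi l/n)$. Both vanish at $l=0$. Otherwise their ratio has modulus $|\cot(\pi l/n)|\le\cot(\pi/c)$. □

Now fix a block. Every node has positive probability of immediate absorption. Hence $\mu_i$ is uniquely defined as the expected value of $\mu$ at absorption, and lies in $\mathbb B$. At absorbing states $k$, set $u_k=\phi_k=h_{ki}=0$.

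Let $P$ be the restriction of $p$ to the nodes. Since $(I-P)^{-1}_{ij}=h_{ij}n_j$,

$$((I-P)u)_i=b_i\phi_i/n_i,\qquad v^\top(I-P)=a^\top. \tag{1}$$

**Lemma 2.** *For any $a,b\in[1,\Lambda]^N$, all nodes $i,j$ and all rivals $k$ of $i$:*

(a) $h_{ij}\phi_j\le\phi_i$, $\ u_i\le D\phi_i$, and $1\le v_i\le Dn_i$.

(b) $n_i^2\sum_kp_{ik}^2|\mu_k-\mu_i|^2\le\phi_i$.

(c) $n_i^2p_{ii^+}p_{ii^-}\le\phi_i$.

(d) $n_ip_{ik}|u_k-u_i|\le u_i$.

*Proof.* Convexity gives $\phi_i\ge\sum_kp_{ik}\phi_k$. Stopping the chain at $j$ gives $\phi_i\ge h_{ij}\phi_j$. The rest of (a) follows from the definitions.

The probability of never returning to $i$ is $1/n_i$. The numbers $q_k=n_ip_{ik}(1-h_{ki})$ therefore sum to 1. Conditioning on whether the chain visits $i$, write $\mu_k=h_{ki}\mu_i+(1-h_{ki})\mu'_k$ with $\mu'_k\in\mathbb B$. Then

$$n_ip_{ik}(\mu_k-\mu_i)=q_k(\mu'_k-\mu_i).$$

Summing over $k$ gives $\mu_i=\sum q_k\mu'_k$. Hence $\sum q_k|\mu'_k-\mu_i|^2\le\phi_i$, which implies (b). Since $\mu'_{i^\pm}=\pm e_i$, we also have

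$$\phi_i\ge1-|\mu_i|\ge2\min\{q_{i^+},q_{i^-}\}\ge q_{i^+}q_{i^-},$$

which is (c).

By (1), $u\ge Pu$, so stopping at $i$ gives $u_k\ge h_{ki}u_i$. Put $f_k=n_ip_{ik}(u_k-h_{ki}u_i)\ge0$. Then $n_ip_{ik}(u_k-u_i)=f_k-q_ku_i$. These differences have nonpositive sum, so $\sum f_k\le u_i$. Both $f_k$ and $q_ku_i$ thus lie in $[0,u_i]$, proving (d). □

Define $A=\operatorname{diag}(v)(I-P)\operatorname{diag}(u)$, $F_{ij}=v_ip_{ij}u_j$ and $Q(z)=\sum A_{ij}\bar z_iz_j$. By (1), the row and column sums of $A$ are

$$r_i=b_i\phi_i\sum_ja_jh_{ji},\qquad s_i=a_iu_i.$$

Put $m_i=(r_i+s_i)/2\ge a_ib_i\phi_i$. Since $A_{ii}=r_i+\sum_jF_{ij}=s_i+\sum_jF_{ji}$,

$$\operatorname{Re}Q=\frac12\sum F_{ij}|z_i-z_j|^2+\sum m_i|z_i|^2,\qquad \operatorname{Im}Q=-\sum F_{ij}\operatorname{Im}(\bar z_iz_j). \tag{2}$$

**Lemma 3.** *There are $a,b\in[1,\Lambda]^N$ such that, for every $z\in\mathbb C^N$,*

$$|\operatorname{Im}Q(z)|\le\big(\cot(\pi/c)+\epsilon\big)\operatorname{Re}Q(z).$$

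*Proof for the complete graph.* Let node $o$ maximise $\phi$. Set $a_o=b_o=\Lambda$ and all other entries to 1. Then $m_o\ge\Lambda^2\phi_o$, while $m_i\le N\Lambda\phi_o$ for $i\ne o$. With $\delta=\epsilon/N$, this gives $\sum_{i\ne o}m_i\le\delta^2m_o$. By Cauchy–Schwarz,

$$2\sum_{i\ne o}m_i|z_i||z_o|\le\delta\operatorname{Re}Q,\qquad \sum_{i\ne o}m_i|z_i-z_o|^2\le\sum_im_i|z_i|^2+\delta\operatorname{Re}Q.$$

For each $i\ne o$, add to $F$ a flow $r_i$ on $i\to o$ and a flow $s_i$ on $o\to i$. The result is a circulation. Apply Lemma 1 and subtract the contribution of the added flows:

$$|\operatorname{Im}Q|\le\big((1+\delta)\cot(\pi/N)+\delta\big)\operatorname{Re}Q.$$

The claim follows because $1+\cot(\pi/N)\le N$.

*Proof for other graphs.* Put $\delta=\epsilon/N^2$, and choose $\chi$ with $\chi'(x)=\max\{e^x-\delta,0\}$. Minimise

$$\sum_{i,j}h_{ij}\phi_j\,\chi(\zeta_j-\zeta_i)\qquad\text{over }\zeta\in\mathbb R^N.$$

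The function $\chi$ is nondecreasing, and constant below $\log\delta$. Any gap larger than $\log(1/\delta)$ between consecutive sorted coordinates can therefore be shrunk to that size without increasing the objective. So a global minimiser exists in $[0,\log\Lambda]^N$.

Set $a_i=\Lambda e^{-\zeta_i}$ and $b_j=e^{\zeta_j}$. Then $m_i\ge\Lambda\phi_i$ and

$$a_ib_j=\Lambda(\sigma_{ij}+\sigma'_{ij}),\qquad \sigma_{ij}=\chi'(\zeta_j-\zeta_i),\quad 0\le\sigma'_{ij}\le\delta.$$

The gradient vanishes at the minimiser, so each row sum of $(\sigma_{ij}h_{ij}\phi_j)$ equals the corresponding column sum.

Next, $F=\sum_{i,j}a_ib_j\phi_jF^{ij}$, where $F^{ij}_{xy}=h_{ix}n_xp_{xy}h_{yj}$. This is the expected number of steps $x\to y$ that the chain started at $i$ makes up to its last visit to $j$, counted as zero if there is no visit. Thus $F^{ij}$ carries net flow $h_{ij}$ from $i$ to $j$. It follows that $\sum\sigma_{ij}\phi_jF^{ij}$ is a circulation.

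Erase the loops from the walk up to its first visit to $j$. Let $W^{ij}$ be the expected flow along the resulting simple path, again zero if there is no visit. The rest of the walk up to the last visit consists of closed walks, so $F^{ij}-W^{ij}$ is a circulation. Hence $F$ is a circulation plus

$$W=\Lambda\sum_{i,j}\sigma'_{ij}\phi_jW^{ij}.$$

The simple path contains a given node $x$ with probability at most $h_{xj}$. By Lemma 2(a), the inflow plus outflow of $W$ at $x$ is at most $2\Lambda\delta N^2\phi_x\le2\epsilon m_x$. Therefore

$$\Big|\sum W_{xy}\operatorname{Im}(\bar z_xz_y)\Big|\le\frac12\sum W_{xy}(|z_x|^2+|z_y|^2)\le\epsilon\operatorname{Re}Q.$$

Apply Lemma 1 to the circulation $F-W\le F$ to finish. □

### 6.2 Proof of Theorem 1

**Feasibility.** We have $w_i\le2N/R$. By Lemma 2(a),

$$|\theta_{i,t}-\mu_i|\le2\kappa DNB\phi_i/R\le\phi_i/2\le1-|\mu_i|.$$

So all models lie in $\mathbb B$. Each score changes by at most $2B\le R/2$ in a block.

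**The potential.** Let $\psi(E)=E/R$ for $E\ge0$ and $\psi(E)=-\log(1-E/R)$ for $E<0$. Put $\Psi=\sum_{i,k}\psi(E_{ik})$, a sum of at most $2N^2$ terms.

We have $w_{ik}=\psi'(E_{ik})$ and $0\le\psi''\le(\psi')^2$ almost everywhere. Also, $1/\psi'$ is 1-Lipschitz and at least $R$. Thus $\psi'\le2w_{ik}$ between the old and new scores, and Taylor's formula gives

$$\Delta\Psi\le\sum w_{ik}\Delta E_{ik}+2\sum(w_{ik}\Delta E_{ik})^2. \tag{3}$$

**The filter.** Inner products of sequences are summed over time. Let $L$ denote convolution with $(\ell_l)_{l\ge0}$. Write $\hat z(\omega)=\sum_tz_te^{\mathrm it\omega}$, and let integrals be averages over $\omega\in[-\pi,\pi]$. Define

$$\|z\|_*^2=\int|\ell||\hat z|^2,\qquad \mathcal E=\sum F_{ij}\|z_i-z_j\|_*^2+\sum\phi_i\|z_i\|_*^2.$$

Parseval's identity gives $|\langle z,Lz'\rangle|\le\|z\|_*\|z'\|_*$. We need three further estimates:

$$\sum A_{ij}\langle z_i,Lz_j\rangle\ge\frac\epsilon2\mathcal E,\qquad \Big|\sum_tz_{i,t}\Big|^2\le6\|z_i\|_*^2,\qquad \kappa\|z_i\|_*\le\frac1{2Dv_i}. \tag{4}$$

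For the first, Lemma 3 gives $|\arg Q|\le\pi/2-\pi/c+\epsilon$ whenever $Q\ne0$. Since $1-\rho e^{\mathrm i\omega}$ has positive real part, $|\arg\ell|\le\alpha\pi/2=\pi/c-\pi\epsilon$. Hence

$$\operatorname{Re}(\ell Q)\ge\sin(2\epsilon)|\ell||Q|\ge\epsilon|\ell|\operatorname{Re}Q.$$

Apply this to each of the $d$ coordinates of $(\hat z_i(\omega))_i$, integrate, and use (2).

For the second, let $\tau_t=\max\{0,1-\operatorname{dist}(t,\text{block})/B\}$. Then $\sum\tau_t^2\le3B$ and $\sum(\tau_t-\rho\tau_{t-1})^2\le12/B$. Hölder's inequality gives

$$\int\frac{|\hat\tau|^2}{|\ell|}\le B^{\alpha-1}(3B)^{1-\alpha/2}(12/B)^{\alpha/2}\le6.$$

Now apply Parseval and Cauchy–Schwarz to $\sum_tz_{i,t}=\sum_t\tau_tz_{i,t}$.

For the third, $|\ell|\le B$ gives $v_i\|z_i\|_*\le Bw_i\le2NB/R\le1/(2\kappa D)$.

**One block.** Let $G_i$ be the sum of $g_{i,t}$ over the block, and put

$$\xi_i=|S_i+G_i|-|S_i|-\langle G_i,e_i\rangle.$$

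Then

$$0\le\xi_i\le2|G_i|,\qquad 2|S_i|\xi_i\le|G_i|^2. \tag{5}$$

The last inequality follows from $2|S_i||S_i+G_i|\le|S_i|^2+|S_i+G_i|^2$.

Set $z_k=0$ and $F_{ik}=0$ for absorbing $k$. Then $w_{ik}\Delta E_{ik}$ is the sum of four terms:

$$\begin{aligned}
\mathrm I_{ik}&=w_{ik}\langle G_i,\mu_k-\mu_i\rangle,\\
\mathrm{II}_{ik}&=\pm w_{ik}\xi_i\ \text{ if }k=i^\pm,\text{ and }0\text{ otherwise},\\
\mathrm{III}_{ik}&=\kappa v_ip_{ik}\langle z_i,L(u_kz_k-u_iz_i)\rangle,\\
\mathrm{IV}_{ik}&=-\kappa\ell_0w_{ik}\langle g_i,u_kz_k-u_iz_i\rangle.
\end{aligned}$$

*Term I.* The definition of $\mu$ gives $\sum\mathrm I=0$. Since $w_iG_i=v_i\sum_tz_{i,t}$, Lemma 2(a,b) and (4) give $\sum\mathrm I^2\le6D^2\mathcal E$.

*Term II.* Write $w_\pm=w_{ii^\pm}$. Since $1/\psi'$ is nonincreasing and 1-Lipschitz, $0\le w_+-w_-\le2|S_i|w_+w_-$. By (5), Lemma 2(a,c) and (4),

$$(w_+-w_-)\xi_i\le w_+w_-|G_i|^2\le6D^2\phi_i\|z_i\|_*^2.$$

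Also $(w_+-w_-)\xi_i\le2B/R\le1$. Therefore

$$(w_+^2+w_-^2)\xi_i^2=(w_+-w_-)^2\xi_i^2+2w_+w_-\xi_i^2\le9w_+w_-|G_i|^2.$$

Thus $\sum\mathrm{II}\le6D^2\mathcal E$ and $\sum\mathrm{II}^2\le54D^2\mathcal E$.

*Term III.* By (4),

$$\sum\mathrm{III}=-\kappa\sum A_{ij}\langle z_i,Lz_j\rangle\le-300ND^2\mathcal E.$$

Write $u_kz_k-u_iz_i=u_k(z_k-z_i)+(u_k-u_i)z_i$. Lemma 2(a,d) and (4) give

$$|\mathrm{III}_{ik}|\le\frac{F_{ik}\|z_k-z_i\|_*+D^2\phi_i\|z_i\|_*}{2Dv_i}.$$

Since $F_{ik}\le Dv_i$, $v_i\ge1$ and $\phi_i\le1$, its square is at most $\frac12(F_{ik}\|z_k-z_i\|_*^2+D^2\phi_i\|z_i\|_*^2)$. Hence $\sum\mathrm{III}^2\le ND^2\mathcal E$.

*Term IV.* Since $|u_kz_{k,t}|\le2DN/R$, we have $|\mathrm{IV}_{ik}|\le4\kappa DNB^{2-\alpha}/R^2\le1/M$.

Substitute these bounds into (3). The square of a sum of four terms is at most four times the sum of their squares, so for $N\ge2$,

$$\Delta\Psi\le(486+8N-300N)D^2\mathcal E+18N^2/M\le18N^2/M.$$

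**All blocks.** Initially $\Psi=0$, so finally $\Psi\le18N^2$. Every score is at least $-2T$, so every term of $\Psi$ is at least $-\lambda$. Since $\psi(E)\ge E/R$, every final score is at most $(18+2\lambda)N^2R$.

By convexity of the losses, $\mathcal R_{i,T}\le\max_kE_{ik}$. Finally, $B\le2T/M$ and $B^{1-\alpha/2}\le eB^{1-1/c}$. Substituting the value of $R$ proves the theorem. □

### 6.3 Proof of Theorem 2

Fix a protocol whose expected regrets are at most $\mathcal R$ on every loss sequence. Let $x_{j,t}\in[-1,1]$ be the first coordinate of $\theta_{j,t}$. We use losses $-g_{j,t}x$ in this coordinate, with scalars $|g_{j,t}|\le1$.

Independent random signs, together with Khintchine's inequality and the fixed benchmark, give $\mathcal R\ge\sqrt{T/2}$. This proves the second term of the maximum when $n=2$.

**The second term for $n\ge3$.** Label the cycle $1\to2\to\dots\to n\to1$, and give all other nodes zero losses. Put

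$$\vartheta=\pi/n+1/\lambda<\pi/2,\qquad \beta=1-2\vartheta/\pi\in(0,1).$$

For a block of length $B'$, define coefficients $f_l\ge0$ by

$$f(\omega)=\sum_{l\ge0}f_le^{\mathrm il\omega}=\big(1-(1-1/B')e^{\mathrm i\omega}\big)^{-\beta}.$$

Let $\Sigma$ be the Hermitian Toeplitz matrix on this block with

$$\Sigma_{tt}=1,\qquad \Sigma_{ts}=\frac{e^{\mathrm i\vartheta}f_{t-s}}{2\cos\vartheta}\quad(t>s).$$

Its symbol is $\operatorname{Re}(e^{\mathrm i\vartheta}f)/\cos\vartheta$. This is nonnegative because $|\arg f|\le\beta\pi/2=\pi/2-\vartheta$. So $\Sigma$ is positive semidefinite.

Independently in each block, draw a centred complex Gaussian vector with $\mathbb E[Z_t\bar Z_s]=2\Sigma_{ts}$ and $\mathbb E[Z_tZ_s]=0$. Set

$$X_{j,t}=\operatorname{Re}(e^{2\pi\mathrm ij/n}Z_t).$$

Each $X_{j,t}$ is standard normal. For $t>s$ in the same block,

$$\mathbb E[X_{j,t}X_{j,s}]=\frac{f_{t-s}}2,\qquad \mathbb E[X_{j-1,t}X_{j,s}]=(1+\gamma)\frac{f_{t-s}}2,$$

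where

$$\gamma=\frac{\cos(\vartheta-2\pi/n)}{\cos\vartheta}-1\ge2\sin\frac\pi n\sin\frac1\lambda\ge\frac1{n\lambda}.$$

Let $g_{j,t}$ be $X_{j,t}/\sqrt{2\lambda}$ clipped to $[-1,1]$.

The variable $X_{j-1,t}-(1+\gamma)X_{j,t}$ is uncorrelated with $(X_{j,s})_{s<t}$ and with all earlier blocks. By joint normality, it is independent of everything that determines $x_{j,t}$. Hence

$$\mathbb E[X_{j-1,t}x_{j,t}]=(1+\gamma)\mathbb E[X_{j,t}x_{j,t}]. \tag{6}$$

Clipping has little effect, since $\mathbb E|X_{j,t}-\sqrt{2\lambda}\,g_{j,t}|\le e^{-\lambda}\le1/(2T)$. Every expected regret, evaluated with $X$ in place of $g$, is therefore at most

$$\mathcal R'=\sqrt{2\lambda}\,\mathcal R+1\le C\sqrt\lambda\,\mathcal R.$$

Let $J=\frac1n\sum_{j,t}\mathbb E[X_{j,t}x_{j,t}]$ be the average gain. Averaging the regret of node $j-1$ against node $j$ and using (6) gives $\gamma J\le\mathcal R'$. Averaging the regrets against fixed models gives $\mathbb E|\sum_tX_{1,t}|-J\le\mathcal R'$. Together,

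$$\mathbb E\Big|\sum_tX_{1,t}\Big|\le(1+n\lambda)\mathcal R'. \tag{7}$$

It remains to bound the variance of this Gaussian sum. A block of length $B'$ contributes $\sum_{l<B'}(B'-l)f_l$. We have $\sum_lf_l=(B')^\beta$ and $f_{l+1}\le(1-1/B')f_l$. So the indices $l<\lceil B'/2\rceil$ carry at least a fraction $1-e^{-1/2}>1/3$ of the total. The block therefore contributes at least $(B')^{1+\beta}/6$.

By convexity, the total variance is at least

$$\frac T6\Big(\frac TM\Big)^\beta\ge\frac T{6e}\Big(\frac TM\Big)^{1-2/n}.$$

The left side of (7) is $\sqrt{2/\pi}$ times the standard deviation. This proves the second term.

**The first term, for every $n\ge2$.** Take a block of length $B'\ge T/M$, and make all losses outside it zero. For $g\in[-1,1]^{B'}$, let $H_j(g)$ be the expected sequence $(x_{j,t})$ on this block when node $j$ receives $g$. It does not depend on what the other nodes receive there.

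Giving $g$ to node $j$ and $g'$ to its successor on the cycle shows that

$$\langle g,H_{j+1}(g')-H_j(g)\rangle\le\mathcal R,\qquad \Big|\sum_tg_t\Big|-\langle g,H_j(g)\rangle\le\mathcal R.$$

Averaging over $j$ gives the same inequalities for the single online rule $H=\frac1n\sum_jH_j$.

Consequently, any number $n'$ of nodes on a directed cycle can each run $H$ for $B'$ rounds, without communication, with regret at most $\mathcal R$. Take $n'=\lceil\log(16B')\rceil\ge3$ and apply the bound just proved, with one block:

$$\mathcal R\ge\frac{(B')^{1-1/n'}}{Cn'\log^{3/2}(16n'B')}\ge\frac{T}{CM\lambda^{5/2}}.\qquad\square$$

### 6.4 Proof of Corollary 3

For a fixed graph, apply Theorem 1 and Theorem 2 with $n=c$.

For complete graphs, the uniform lower bound follows by taking $n=\min\{N,\lceil\lambda\rceil\}$, since $(T/M)^{1/\lambda}\le e$. When $N\le\lambda$, Theorem 1 gives the uniform upper bound.

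When $N>\lambda$, use weights $w_{ik}=e^{\eta E_{ik}}$ with $\eta=1/(2B\sqrt M)$, and deploy the resulting base models throughout each block. Here $w_+-w_-\le2\eta|S_i|w_+$. The definition of $\mu$ and (5) then give

$$\sum w_{ik}\Delta E_{ik}\le\eta B^2\sum w_{ik}.$$

Since $e^x\le1+x+x^2$ for $|x|\le1$, the total weight grows by a factor of at most $1+5\eta^2B^2$ per block. Every final score is thus at most

$$\frac{\log(2N^2)}\eta+5\eta MB^2\le\frac{C\lambda T}{\sqrt M}.$$

This suffices because $(T/M)^{1/N}\le e$. □
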